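# Logarithmic-Size Semidefinite Programs for Data-Driven LQR Gains and #P-Hardness of the Optimal Cost

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask whether the semidefinite program (SDP) for data-driven finite-horizon linear quadratic regulation (LQR) must grow linearly with the horizon $N$. We consider time-invariant systems, exact data, and a terminal weight equal to the state weight. Any optimal gain can be obtained from an SDP with $\mathcal O(\log N)$ blocks. The optimal expected cost under process noise can be obtained within a factor $1+\varepsilon$ from $\mathcal O(\varepsilon^{-1}\log N)$ blocks. In contrast, when $N$ is written in binary and the state dimension is part of the input, computing this cost to a prescribed number of bits is #P-hard. Under the strong exponential time hypothesis, the linear dependence on $N$ for this task cannot be improved by any power of $N$.**

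## I. INTRODUCTION

Semidefinite programming lets one solve LQR problems directly from data and impose quadratic constraints on the closed loop. The standard finite-horizon formulations attach one or two matrix blocks to every time step [1], [2], [3]. Their size motivates the adaptive first-order methods of Baghbadorani, Mohajerin Esfahani and Grammatico [4], whose program has $57N$ variables for a plant with four states and two inputs.

The instance itself is described by a few matrices and $\log_2N$ bits. It is therefore natural to ask whether the linear growth belongs to the problem or only to its formulation. Doubling algorithms compute one Riccati iterate in $\mathcal O(\log N)$ matrix operations [5]. However, they do not describe the achievable covariances by convex constraints, and they do not give the expected cost, which sums all the iterates. The closest convex construction is due to Fawzi, Saunderson and Parrilo [6], who obtain logarithmic-size lifts of trigonometric cyclic polytopes from chordal completion and translation symmetry.

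On the complexity side, finding an optimal action in a Markov decision process with a binary horizon is EXPTIME-complete [7]. For LQR, BQP-hardness is known when the matrices are specified succinctly by circuits [8], [9]. We know of no hardness result for the optimal cost of unconstrained LQR with explicitly given matrices.

In this paper, we show that the controller and its cost behave very differently. Our results concern time-invariant problems whose terminal weight equals the state weight, as in [4].

- A *dyadic* SDP with $\mathcal O(\log N)$ blocks of order at most $\max\{3n,n+m\}$ solves the noise-free problem exactly and yields the optimal gains (Theorem 1, Corollary 1). This order of growth is optimal in the worst case among programs that return the noise-free cost and contain the weights only in the objective (Theorem 2).
- With process noise, $\mathcal O(\varepsilon^{-1}\log N)$ blocks give relative error $\varepsilon$, uniformly over all systems and weights (Theorem 3).
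- Each gain can be computed to $b$ bits in time polynomial in the input length, $\log N$ and $b$. Computing the optimal cost to $b$ bits is #P-hard, even for stable, fully actuated systems of growing dimension. Under the strong exponential time hypothesis (SETH), it needs time essentially linear in $N$ (Theorem 4).

Several tools are borrowed. Theorem 1 adapts the idea of [6] to linear dynamics with boundary conditions and noise. Theorem 2 uses the algebraic-degree method of [10], [11], and Theorem 3 uses Birgé's partition for monotone functions [12]. Theorem 4 uses prime-length cycles as in [13] and interpolation as in [14]. Its new ingredient is an explicit family of Riccati recursions with positive definite weights whose accumulated trace counts the solutions of congruences.

Section II recalls the covariance formulation. Section III introduces the dyadic program, and Section IV treats the complexity of the cost. Section V compares program sizes on a benchmark, and Section VI lists open questions. The main proofs are in the Appendix.

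**Notation**: $\mathbb S^n_+$ is the cone of positive semidefinite $n\times n$ matrices, $\dagger$ denotes the pseudoinverse, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $Y$ partitioned into $n\times n$ blocks, $Y^{[a]}$ is its $a$-th diagonal block and $Y^{[ab]}$ is its principal submatrix on blocks $a$ and $b$. The *size* $\alpha$ of an SDP in standard form is the total dimension of its semidefinite blocks.

## II. LINEAR QUADRATIC REGULATION IN COVARIANCE FORM

### A. Model-based formulation

Let $(A,B)$ be controllable and consider

$$x(k+1)=Ax(k)+Bu(k)+w(k), \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $x(0),w(0),w(1),\dots$ are independent with law $\mathcal N(0,I)$. Given $Q=\operatorname{diag}(Q_{\rm xx},Q_{\rm uu})\succ0$, we minimize

$$\mathbf E\Big[\sum_{k=0}^{N}x(k)^\top Q_{\rm xx}x(k)+\sum_{k=0}^{N-1}u(k)^\top Q_{\rm uu}u(k)\Big]$$

over causal policies. Set $P_0=Q_{\rm xx}$, $R_j=Q_{\rm uu}+B^\top P_jB$, and

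$$P_{j+1}=Q_{\rm xx}+A^\top(P_j-P_jBR_j^{-1}B^\top P_j)A. \tag{2}$$

The optimal gains and the optimal cost are

$$K(k)=-R_{N-k-1}^{-1}B^\top P_{N-k-1}A,\qquad J_N=\sum_{j=0}^N\mathbf{Tr}\,P_j. \tag{3}$$

Since $P_1\succcurlyeq P_0$ and the Riccati map is monotone, $P_j$ is nondecreasing in $j$.

We allow general noise intensities $\omega=(\omega_0,\dots,\omega_N)\ge0$ in the covariance program of [1]:

$$\begin{cases}\min\limits_{V(0),\dots,V(N-1)\in\mathbb S^{n+m}_+}\ \mathbf{Tr}(Q_{\rm xx}V_{\rm xx}(N))+\sum_{k=0}^{N-1}\mathbf{Tr}(QV(k))\\ \text{s.t.}\quad V_{\rm xx}(0)=\omega_0I,\\ \qquad\ V_{\rm xx}(k+1)=[A\ B]\,V(k)\,[A\ B]^\top+\omega_{k+1}I,\quad 0\le k<N.\end{cases} \tag{4}$$

Here $V(k)$ is the covariance of $(x(k),u(k))$. The stochastic problem above corresponds to $\omega=(1,\dots,1)$. The *noise-free* problem corresponds to $\omega=(1,0,\dots,0)$.

**Lemma 1 (Completion of squares)** *The value of (4) is $\sum_{k=0}^N\omega_k\mathbf{Tr}\,P_{N-k}$. A feasible point is optimal if and only if $\Delta(k)V(k)=0$ for all $k$, where $\Delta(k)=[-K(k)\ \ I]$.* ■

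This classical fact follows from the identity

$$Q+[A\ B]^\top P_{N-k-1}[A\ B]=\operatorname{diag}(P_{N-k},0)+\Delta(k)^\top R_{N-k-1}\Delta(k)$$

by multiplying by $V(k)$, taking traces and summing over $k$.

### B. Data-driven formulation

As in [2], [4], let $X_0,U_0,X_1$ collect $T$ exact samples, so that $X_1=AX_0+BU_0$. Assume that $[X_0^\top\ U_0^\top]$ has rank $n+m$. The data enter our programs only through

$$E=\begin{bmatrix}X_0\\X_1\end{bmatrix}\begin{bmatrix}X_0\\U_0\end{bmatrix}^\dagger=\begin{bmatrix}I&0\\A&B\end{bmatrix}.$$

All sizes below are therefore independent of $T$.

## III. SEMIDEFINITE PROGRAMS OF LOGARITHMIC SIZE

### A. The dyadic program

A *dyadic grid* is a sequence $0=t_0<\dots<t_M=N$ with $t_{i+1}-t_i=2^{j_i}$ for integers $j_i\ge0$. Let $d=\max_ij_i$. We bisect each grid interval repeatedly and keep only one matrix for all intervals of a given length. The variables are:

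- $\Gamma_0,\dots,\Gamma_{M-1}\in\mathbb S_+^{2n}$, the covariances of the two end states of each grid interval;
- $Y_1,\dots,Y_d\in\mathbb S_+^{3n}$, where $Y_j$ sums the covariances of the first, middle and last states over all intervals of length $2^j$;
- $\Lambda\in\mathbb S_+^{n+m}$, the sum of the state-input covariances.

With $Y_{d+1}=0$, define

$$S_j=\sum_{i:\,j_i=j}\Gamma_i+Y_{j+1}^{[12]}+Y_{j+1}^{[23]},\qquad \Theta=\Gamma_{M-1}^{[2]}+\omega_NI.$$

The dyadic program is

$$\begin{cases}\min\ \ \mathbf{Tr}(Q_{\rm xx}\Theta)+\mathbf{Tr}(Q\Lambda)\\ \text{s.t.}\quad\Gamma_0^{[1]}=\omega_0I,\\ \qquad\ \Gamma_i^{[1]}=\Gamma_{i-1}^{[2]}+\omega_{t_i}I,\quad 1\le i<M,\\ \qquad\ Y_j^{[13]}=S_j,\quad 1\le j\le d,\\ \qquad\ E\Lambda E^\top=S_0.\end{cases} \tag{5}$$

Its size is

$$\alpha=Mn(2n+1)+\tfrac32dn(3n+1)+\tfrac12(n+m)(n+m+1). \tag{6}$$

**Theorem 1 (Exactness of the dyadic program)** *Suppose that $\omega$ vanishes outside a dyadic grid. Then the pairs $(\Lambda,\Theta)$ attained by feasible points of (5) are exactly the pairs $\big(\sum_{k<N}V(k),V_{\rm xx}(N)\big)$ attained by feasible points of (4).*

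*Moreover, each feasible point of (5) determines a feasible point of (4) with the same pair. Any one of its blocks $V(k)$ can be computed with $\mathcal O(M+d)$ matrix operations.* ■

The equivalence thus survives any additional constraints on $(\Lambda,\Theta)$.

### B. Optimal gains

Take $\omega=(1,0,\dots,0)$ and the grid given by the binary expansion of $N$. Then $d\le\log_2N$ and $M\le1+\log_2N$.

**Corollary 1 (Gains from logarithmically many blocks)** *For this choice, (5) has at most $2\log_2N+2$ blocks and value $\mathbf{Tr}\,P_N$. Every optimal solution gives $K(0)=V_{\rm ux}(0)$. If $A$ is invertible, the same solution gives every gain $K(k)=V_{\rm ux}(k)V_{\rm xx}(k)^{-1}$. For arbitrary $A$, the gain $K(k)$ is the first gain of the program with horizon $N-k$.* ■

This follows from Theorem 1 and Lemma 1. If $A$ is invertible, so is

$$A+BK(k)=(I+BQ_{\rm uu}^{-1}B^\top P_{N-k-1})^{-1}A,$$

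and hence $V_{\rm xx}(k)\succ0$ at the optimum. In finite precision, the program with horizon $N-k$ is preferable, since $V_{\rm xx}(k)$ may be very small.

**Theorem 2 (Logarithmic lower bound)** *Let $A=B=I_n$. Consider a standard-form SDP with arbitrary real coefficients, whose constraints do not depend on $Q$ and whose objective is affine in $Q$. If its infimum equals $\mathbf{Tr}\,P_N$ for every block-diagonal $Q\succ0$, then $\alpha\ge c\log N$ for a universal constant $c>0$.* ■

### C. Process noise

When noise enters at every step, Theorem 1 requires the full grid. We obtain a small program by moving each disturbance back to the preceding point of a geometric grid.

Fix $\varepsilon\in(0,1]$. Let $t_{i+1}-t_i$ be the largest power of two not exceeding $\min\{\max\{1,\varepsilon t_i\},N-t_i\}$. Set

$$\omega_{t_i}=t_{i+1}-t_i\quad(i<M),\qquad\omega_N=1, \tag{7}$$

and $\omega_k=0$ elsewhere.

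Let $\hat{\mathcal E}$ be the set of pairs $(\Lambda_{\rm xx}+\Theta,\Lambda_{\rm uu})$ attained in (5) with this choice. Let $\mathcal E$ be the set of pairs $\big(\sum_{k\le N}V_{\rm xx}(k),\sum_{k<N}V_{\rm uu}(k)\big)$ attained in (4) with $\omega=(1,\dots,1)$. Write $\mathcal K=\mathbb S^n_+\times\mathbb S_+^m$.

**Theorem 3 (Uniform approximation under noise)** *Program (5) with the intensities (7) has $\mathcal O(\varepsilon^{-1}\log 2N)$ blocks, with a universal constant. Its value $\hat J$ satisfies*

$$J_N\le\hat J\le(1+\varepsilon)J_N. \tag{8}$$

*Furthermore, $\hat{\mathcal E}\subseteq\mathcal E+\mathcal K$ and $(1+\varepsilon)\mathcal E\subseteq\hat{\mathcal E}+\mathcal K$.* ■

The inclusions cover constrained designs. Suppose that we bound any number of further costs of the same form, with positive semidefinite block-diagonal weights. Every vector of costs attained in (5) is then met by the true stochastic system. Conversely, every true vector of costs is met in (5) up to the factor $1+\varepsilon$.

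## IV. COMPLEXITY OF THE OPTIMAL COST

We now ask whether $\varepsilon^{-1}$ could be replaced by a power of $\log(1/\varepsilon)$ in an efficient method. Let $(A,B,Q)$ be rational with total bit length $\ell$. The horizon $N$ is given in binary and the precision $b$ in unary.

**Proposition 1 (Upper bounds)** *Any one of the matrices $P_j$ or $K(k)$ can be computed within $2^{-b}$ in time $\operatorname{poly}(\ell,\log N,b)$. Consequently, $J_N$ can be computed within $2^{-b}$ in time $N\operatorname{poly}(\ell,\log N,b)$, and to relative error $\varepsilon$ in time $\varepsilon^{-1}\operatorname{poly}(\ell,\log N,\log(1/\varepsilon))$.* ■

The first statement is a bit-complexity version of doubling [5].

Recall that SETH [15] asserts the following. For every $\gamma>0$ there is a $\kappa$ such that $\kappa$-SAT on $v$ variables cannot be decided deterministically in time $\mathcal O(2^{(1-\gamma)v})$.

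**Theorem 4 (Hardness of the optimal cost)** *Consider the problem of computing $J_N$ within $2^{-b}$, with the state dimension part of the input.*

1. *The problem is #P-hard under polynomial-time Turing reductions.*
2. *Under SETH, for no $\gamma\in(0,1)$ can it be solved deterministically in time $N^{1-\gamma}\operatorname{poly}(\ell,b)$.*

*Both statements hold for instances with $B=I$ and $\|A\|<1$. They also hold when $(A,B)$ is replaced by $2n$ exact samples of one trajectory.* ■

Thus, under SETH, no reformulation that can be built and solved in time $N^{1-\gamma}\operatorname{poly}(\ell,b)$ returns the stochastic cost. Process noise leaves the gains unchanged, yet it turns the polynomial-time quantity $\mathbf{Tr}\,P_N$ into the #P-hard quantity $J_N$.

**Remark 1 (Scope of the hardness)** *The hard instances have very slow closed-loop modes and require exponentially small error. Theorem 4 makes no claim for a fixed state dimension. By transposition, it also applies to the accumulated mean-square prediction error of a time-invariant Kalman filtering problem.* ■

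## V. BENCHMARK SIZES

For the batch reactor of [4], we have $n=4$ and $m=2$. The table gives the number of scalar variables in three programs that yield the optimal gains. For $N=2^d$, formula (6) gives $\alpha=57+78d$. These are exact counts; we report no solver experiments.

| $N$ | Program of [4] | Program (4) | Corollary 1 |
|---|---|---|---|
| $2^4$ | 912 | 336 | 369 |
| $2^{10}$ | 58,368 | 21,504 | 837 |
| $2^{20}$ | 59,768,832 | 22,020,096 | 1,617 |

A smoothing method of the type in [4] diagonalizes every block at each iteration. For the program of Corollary 1, this step involves $\mathcal O(\log N)$ blocks instead of $2N$. We make no claim about the number of iterations.

## VI. CONCLUSION AND FUTURE WORK

For time-invariant LQR, the linear size of the usual SDP is unnecessary for the gains and for a fixed relative accuracy in the cost. Under SETH, essentially linear time is necessary for the cost at high precision.

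Three questions remain open. The first is the best dependence on $\varepsilon$ in Theorem 3. The second is the complexity of $J_N$ in fixed dimension. The third is whether exact SDP descriptions of the noisy problem admit an unconditional superlogarithmic lower bound on their size.

## APPENDIX

### A. Proof of Theorem 1

**Lemma 2 (Splitting)** *Let $Y\succcurlyeq0$ and $S=FYF^\top=\sum_{a=1}^s\Gamma_a$, where $s\ge1$ and $\Gamma_a\succcurlyeq0$. Put $L=YF^\top S^\dagger$ and*

$$Y_a=L\Gamma_aL^\top+\tfrac1s(Y-LFY).$$

*Then $Y_a\succcurlyeq0$, $\sum_aY_a=Y$ and $FY_aF^\top=\Gamma_a$.* ■

*Proof.* We have $Y-LFY=Y^{1/2}(I-\Pi)Y^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $Y^{1/2}F^\top$. This matrix is positive semidefinite and is annihilated by $F$. The identity $LSL^\top=LFY$ gives the sum. Finally, $FL=SS^\dagger$ acts as the identity on the range of $S$, which contains the range of $\Gamma_a$. ■

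Bisect the grid intervals until they have unit length, and let $\mathcal I_j$ be the family of intervals of length $2^j$ that occur. It consists of the grid intervals of that length and the halves of the members of $\mathcal I_{j+1}$. It is nonempty for $0\le j\le d$, and $\mathcal I_0=\{[k,k+1]:0\le k<N\}$.

*From (5) to (4).* By downward induction on $j$, we assign a matrix $\Gamma_I\succcurlyeq0$ to each $I\in\mathcal I_j$ so that $\sum_{I\in\mathcal I_j}\Gamma_I=S_j$. The $i$-th grid interval receives $\Gamma_i$, which settles the level $j=d$.

Suppose that level $j\ge1$ is done. Since $Y_j^{[13]}=S_j$, Lemma 2 gives $Y_j=\sum_{I\in\mathcal I_j}Y_I$ with $Y_I\succcurlyeq0$ and $Y_I^{[13]}=\Gamma_I$. Assign $Y_I^{[12]}$ and $Y_I^{[23]}$ to the left and right halves of $I$. The matrices at level $j-1$ then sum to $S_{j-1}$. The two halves have the same diagonal block at the midpoint, and they inherit the diagonal blocks of $\Gamma_I$ at the endpoints.

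At level zero, Lemma 2 with $F=E$ gives $\Lambda=\sum_kV(k)$ with $V(k)\succcurlyeq0$ and $EV(k)E^\top=\Gamma_{[k,k+1]}$. The diagonal blocks of the latter matrix are $V_{\rm xx}(k)$ and $[A\ B]V(k)[A\ B]^\top$. Consecutive blocks agree away from the grid and differ by $\omega_{t_i}I$ at $t_i$. These are the constraints of (4), and $V_{\rm xx}(N)=\Theta$.

To compute one $V(k)$, form the matrices $S_j$ and apply Lemma 2 only along the nested intervals that contain $[k,k+1]$.

*From (4) to (5).* Set $\Gamma_{[k,k+1]}=EV(k)E^\top$ and proceed upward. The midpoint of a bisected interval $I$ is not a grid point, so $\omega$ vanishes there. Its halves $I',I''$ therefore satisfy $\Gamma_{I'}^{[2]}=\Gamma_{I''}^{[1]}$.

Two positive semidefinite matrices that agree on a common principal block have a joint positive semidefinite completion [16]. Hence there is $Y_I\succcurlyeq0$ with $Y_I^{[12]}=\Gamma_{I'}$ and $Y_I^{[23]}=\Gamma_{I''}$. Put $\Gamma_I=Y_I^{[13]}$. The matrices of the grid intervals, together with $Y_j=\sum_{I\in\mathcal I_j}Y_I$ and $\Lambda=\sum_kV(k)$, satisfy (5) with $\Theta=V_{\rm xx}(N)$. ■

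### B. Proof of Theorem 2

Take $Q_{\rm xx}=qI$ and $Q_{\rm uu}=I$. By (2), $P_j=(f_j(q)/g_j(q))I$, where

$$f_0=q,\qquad g_0=1,\qquad g_{j+1}=f_j+g_j,\qquad f_{j+1}=qg_{j+1}+f_j.$$

By induction, $f_j$ and $g_j$ are coprime and $\deg f_j=j+1$. Hence $zg_N(q)-nf_N(q)$ is an irreducible polynomial in $(q,z)$ of degree $N+1$.

Write each block of the SDP as $ZZ^\top$ with $Z$ lower triangular. This uses $\alpha$ real unknowns. The set

$$\{(q,z):q>0,\ z>nf_N(q)/g_N(q)\}$$

consists of the pairs with $q>0$ for which some feasible point has objective below $z$. It is therefore defined by a formula with $\alpha$ existential quantifiers and polynomials of degree at most three.

Eliminating one block of $\alpha$ quantifiers from polynomials of degree at most $D$ gives a quantifier-free formula whose polynomials have degree $D^{\mathcal O(\alpha)}$ [17, Th. 14.16]. At each boundary point of the set, some nonzero polynomial of this formula vanishes. One of them thus vanishes at infinitely many points of the irreducible curve $zg_N=nf_N$, and so is a multiple of its defining polynomial. Hence $N+1\le3^{\mathcal O(\alpha)}$. ■

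### C. Proof of Theorem 3

*Number of blocks.* If $N-t_i\ge\max\{1,\varepsilon t_i\}$, the step is at least $\max\{1,\varepsilon t_i/2\}$. Apart from the first, each such step multiplies $t_i$ by at least $1+\varepsilon/2$, so there are $\mathcal O(\varepsilon^{-1}\log2N)$ of them. Every other step more than halves $N-t_i$, so there are at most $1+\log_2N$ of those. Also, $d\le\log_2N$.

*Value.* By Theorem 1 and Lemma 1, $\hat J=\sum_k\omega_k\mathbf{Tr}\,P_{N-k}$. The sequence $k\mapsto\mathbf{Tr}\,P_{N-k}$ is nonnegative and nonincreasing. It is therefore a nonnegative combination of the indicators of the sets $\{0,\dots,s\}$, and it suffices to show that

$$s+1\le\sum_{k\le s}\omega_k\le(1+\varepsilon)(s+1),\qquad0\le s\le N.$$

For $s=N$, the sum equals $N+1$. For $t_i\le s<t_{i+1}$, it equals $t_{i+1}$, which lies between $s+1$ and $s+\max\{1,\varepsilon s\}$. This proves (8).

*Inclusions.* By Theorem 1, $\hat{\mathcal E}$ is also the set of pairs of an instance of (4). A bound on such a pair bounds every $V(k)$. Hence $\mathcal E+\mathcal K$ and $\hat{\mathcal E}+\mathcal K$ are closed convex sets.

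If a pair $\eta$ lies outside $\mathcal E+\mathcal K$, separation gives $Q\in\mathcal K$ with $\langle Q,\eta\rangle<\inf_{\mathcal E}\langle Q,\cdot\rangle$. Since $\mathcal E\subseteq\mathcal K$, the inequality persists when a small multiple of $I$ is added to $Q$. Thus $\eta\in\mathcal E+\mathcal K$ if and only if $\langle Q,\eta\rangle\ge J_N(Q)$ for all block-diagonal $Q\succ0$. The same holds for $\hat{\mathcal E}$ and $\hat J$. Since (7) does not depend on $Q$, both inclusions follow from (8). ■

### D. Proof of Proposition 1

For $L\ge n$, let $W_L(x,y)$ be the least noise-free running cost of steering $x$ to $y$ in $L$ steps. It is a quadratic form, and

$$W_{L+L'}(x,z)=\min_y\,[W_L(x,y)+W_{L'}(y,z)],\qquad x^\top P_Lx=\min_y\,[W_L(x,y)+y^\top Q_{\rm xx}y].$$

For $L\ge2n$ we have

$$\lambda_{\min}(Q)\Big(\|x\|^2+\frac{\|y\|^2}{\|[A\ B]\|^2}\Big)\le W_L(x,y)\le W_n(x,0)+W_n(0,y).$$

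The lower bound keeps only the first and last stage costs. The upper bound steers to zero, waits, and then steers to $y$. Hence the eigenvalues of $W_L$ lie between $2^{-\operatorname{poly}(\ell)}$ and $2^{\operatorname{poly}(\ell)}$, uniformly in $L$.

The forms $W_L$ with $n\le L<4n$, and the matrices $P_j$ with $j<2n$, are computed exactly from quadratic programs of polynomial size. Any other $W_j$ is obtained by $\mathcal O(\log N)$ compositions, using repeated doubling of $W_{2n}$.

Composition is monotone and positively homogeneous, so it does not increase relative errors between quadratic forms. Rounding the entries to $\beta$ binary places after each composition adds a relative error of at most $2^{\operatorname{poly}(\ell)-\beta}$. A polynomial $\beta$ therefore gives $P_j$ to the required accuracy. It also gives $K(k)$ through (3), since $R_j\succcurlyeq Q_{\rm uu}$.

For $J_N$, sum all the traces. For a relative approximation, sum only those selected by (7), with $\varepsilon/3$ in place of $\varepsilon$. ■

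### E. Proof of Theorem 4

**Step 1: From formulas to congruences.** Fix $\kappa$ and take a $\kappa$-CNF formula on $v$ variables, with $v$ large and no repeated clauses. Split the variables into $\lceil v/s\rceil$ groups of at most $s=\lceil2\log_2v\rceil$ variables. Give the groups distinct primes $p_i\in(2^s,2^{s+1}]$. There are enough such primes by the prime number theorem, and a sieve finds them in polynomial time. Put

$$p=\prod_ip_i\le2^{(s+1)(v/s+1)}=2^{v+o(v)},\qquad N=p-1.$$

For a group of $s_i$ variables, let the residues $0,\dots,2^{s_i}-1$ modulo $p_i$ encode its assignments. For each group, impose that $k\bmod p_i$ is such a residue. For each clause, impose that the residues of its groups encode an assignment satisfying it.

We obtain $\mu=\operatorname{poly}(v)$ conditions of the form $k\bmod m_a\in\mathcal A_a$, where $m_a\le(4v^2)^\kappa$ divides $p$. By the Chinese remainder theorem, the number $Z$ of integers $k\in\{1,\dots,p\}$ satisfying all conditions equals the number of satisfying assignments.

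Let $n=1+\sum_am_a>\mu$. Let $O$ be the permutation matrix with one fixed coordinate vector $e$ and one cyclic shift of length $m_a$ for each $a$. Let $h\in\{0,1\}^n$ mark position $0$ of every cycle. Let $g\in\{0,1\}^n$ mark the positions $\mathcal A_a$ in cycle $a$. Then $g,h\perp e$, and

$$\sigma_k=g^\top O^kh\in\{0,\dots,\mu\}$$

is the number of conditions satisfied by $k$.

**Step 2: An explicit Riccati recursion.** Set

$$\delta=\frac1{10p^2(2n)^{\mu+1}},\qquad\rho=1-\delta,\qquad r=\rho^{-2},$$

and take a parameter $0\le\tau\le\delta^2/(4n)$. For $y\perp e$, write $H(y)=ey^\top+ye^\top$. This matrix has eigenvalues $\pm\|y\|$ and $n-2$ zeros, and $OH(y)O^\top=H(Oy)$. Define

$$D_k=(1+r^k)I-\tau H(g+r^kO^kh),\qquad C=(1-\rho^2)I-\tau H(g-\rho^2O^\top g).$$

Direct substitution gives

$$D_{k+1}=r\,O(D_k-C)O^\top. \tag{9}$$

The LQR instance is

$$B=I,\quad A=\rho(I-CD_0^{-1})^{-1}O^\top,\quad Q_{\rm xx}=D_0^{-1}-D_1^{-1},\quad Q_{\rm uu}=C^{-1}-D_0^{-1}. \tag{10}$$

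To check that it is admissible, note that $\tau\|g\|$ and $\tau\|h\|$ are at most $\delta^2/4$, and that $2\delta\le r-1\le1$. Hence

$$D_k\succcurlyeq(1+r^k)(1-\tfrac{\delta^2}4)I,\qquad\|C-(2\delta-\delta^2)I\|\le\tfrac{\delta^2}2,\qquad D_1-D_0\succcurlyeq(2\delta-\tfrac34\delta^2)I.$$

Thus $D_k\succ0$, $C\succ0$ and $Q_{\rm xx}\succ0$. By (9), $D_k\succ C$ for all $k$, so $Q_{\rm uu}\succ0$. Moreover,

$$\|CD_0^{-1}\|\le\frac{2\delta-\delta^2/2}{2-\delta^2/2}<\delta,$$

so $A$ is well defined and $\|A\|<\rho/(1-\delta)=1$.

Since $B=I$, the Riccati map in (2) can be written as

$$\mathcal R(P)=Q_{\rm xx}+A^\top Q_{\rm uu}A-A^\top Q_{\rm uu}(Q_{\rm uu}+P)^{-1}Q_{\rm uu}A.$$

By (10), $Q_{\rm uu}A=\rho C^{-1}O^\top$. For $P=D_0^{-1}-D_k^{-1}$, the Woodbury identity gives

$$(Q_{\rm uu}+P)^{-1}=(C^{-1}-D_k^{-1})^{-1}=C+C(D_k-C)^{-1}C.$$

Therefore, for a matrix $\bar P$ independent of $k$,

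$$\mathcal R(D_0^{-1}-D_k^{-1})=\bar P-\rho^2O(D_k-C)^{-1}O^\top=\bar P-D_{k+1}^{-1},$$

where the last equality is (9). Taking $k=0$ and using $\mathcal R(0)=Q_{\rm xx}$ shows that $\bar P=D_0^{-1}$. By induction,

$$P_j=D_0^{-1}-D_{j+1}^{-1},\qquad j\ge0. \tag{11}$$

**Step 3: The cost as a sum of simple fractions.** Put

$$\xi_k=\frac{g+r^kO^kh}{1+r^k},\qquad x_k=\|\xi_k\|^2\in[0,n].$$

Then $D_k=(1+r^k)(I-\tau H(\xi_k))$. By (3) and (11),

$$\Psi(\tau):=p\,\mathbf{Tr}\,D_0^{-1}-J_N=\sum_{k=1}^p\frac1{1+r^k}\Big(n-2+\frac2{1-\tau^2x_k}\Big).$$

Two evaluations of the optimal cost thus determine

$$\Phi(\tau):=\Psi(\tau)-\frac{n-2}n\Psi(0)=\sum_{k=1}^p\frac2{1+r^k}\cdot\frac1{1-\tau^2x_k}. \tag{12}$$

**Step 4: Extracting the count.** Let $c_0=(\|g\|^2+\|h\|^2)/2$ and

$$\pi(x)=\frac1{\mu!}\prod_{i=0}^{\mu-1}(2x-c_0-i).$$

For $\bar x_k=\|g+O^kh\|^2/4$ we have $2\bar x_k-c_0=\sigma_k$. Hence $\pi(\bar x_k)=\binom{\sigma_k}{\mu}$ equals one if $k$ satisfies all conditions and zero otherwise. It follows that $Z=\sum_{k=1}^p\pi(\bar x_k)$.

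Take $\tau_i=i\delta^2/(4n(\mu+1))$ for $i=1,\dots,\mu+1$. Since $\deg\pi=\mu$, partial fractions give

$$\frac{\pi(x)}{\prod_i(1-\tau_i^2x)}=\sum_i\frac{a_i}{1-\tau_i^2x},\qquad a_i=\frac{\pi(\tau_i^{-2})}{\prod_{l\ne i}(1-\tau_l^2/\tau_i^2)}.$$

Combining this with (12), we obtain

$$\sum_ia_i\Phi(\tau_i)=\sum_{k=1}^p\theta_k\pi(x_k),\qquad\theta_k=\frac2{(1+r^k)\prod_i(1-\tau_i^2x_k)}. \tag{13}$$

We now compare (13) with $Z$. For $k\le p$, Bernoulli's inequality gives

$$1\le r^k\le(1-2p\delta)^{-1}\le1+3p\delta.$$

Also, $\prod_i(1-\tau_i^2x_k)\ge1-\delta^4/16$. Hence $|\theta_k-1|\le2p\delta$. Next,

$$\xi_k-\frac{g+O^kh}2=\frac{r^k-1}{2(1+r^k)}(O^kh-g)$$

has norm at most $\frac34p\delta\sqrt n$, so $|x_k-\bar x_k|\le2np\delta$.

On $[0,n]$, each linear factor of $\pi$ has modulus at most $2n$. Thus both $|\pi|$ and $|\pi'|$ are at most $(2n)^\mu$ there. Therefore

$$\Big|\sum_ia_i\Phi(\tau_i)-Z\Big|\le p\,(2n)^\mu(2p\delta+2np\delta)\le2p^2\delta(2n)^{\mu+1}=\frac15.$$

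**Step 5: Running time.** For fixed $\kappa$, the quantities $n$, $\mu$ and $\log(1/\delta)$ are polynomial in $v$. The $\mu+2$ instances (10) with $\tau\in\{0,\tau_1,\dots,\tau_{\mu+1}\}$ involve only $D_0$, $D_1$ and $C$. These instances and the coefficients $a_i$ can therefore be computed exactly in time $\operatorname{poly}(v)$.

Choose $b=\operatorname{poly}(v)$ such that $2^{1-b}\sum_i|a_i|\le1/4$. Given the $\mu+2$ optimal costs within $2^{-b}$, we obtain (13) within $1/4$ and recover $Z$ by rounding.

For $\kappa=3$, counting satisfying assignments is #P-complete [14], which proves statement 1. An algorithm with running time $N^{1-\gamma}\operatorname{poly}(\ell,b)$ would decide $\kappa$-SAT in time

$$2^{(1-\gamma)(v+o(v))}\operatorname{poly}(v)=\mathcal O(2^{(1-\gamma/2)v})$$

for every fixed $\kappa$. This contradicts SETH and proves statement 2.

Finally, since $B=I$, rational inputs of polynomial length drive the noise-free system through the states $0,e_1,0,e_2,\dots,0,e_n,0$. These $2n$ transitions satisfy the rank condition of Section II-B. The reduction therefore also applies to data-driven instances. ■

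## REFERENCES

[1] A. Gattami, "Generalized linear quadratic control," *IEEE Transactions on Automatic Control*, vol. 55, pp. 131–136, 2010.

[2] M. Rotulo, C. De Persis, and P. Tesi, "Data-driven linear quadratic regulation via semidefinite programming," *IFAC-PapersOnLine*, vol. 53, pp. 3995–4000, 2020.

[3] D. Lee, "On the semidefinite duality of finite-horizon LQG problem," arXiv:2108.06687, 2021.

[4] R. Rahimi Baghbadorani, P. Mohajerin Esfahani, and S. Grammatico, "Fast adaptive first-order semidefinite programming for data-driven linear quadratic regulation," in *32nd Mediterranean Conference on Control and Automation*, 2024.

[5] B. D. O. Anderson, "Second-order convergent algorithms for the steady-state Riccati equation," *International Journal of Control*, vol. 28, 1978.

[6] H. Fawzi, J. Saunderson, and P. A. Parrilo, "Sparse sum-of-squares certificates on finite abelian groups," arXiv:1503.01207, 2015.

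[7] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *ICALP*, 2019.

[8] M. Serry and J. Liu, "Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete," arXiv:2611.12757, 2026.

[9] J. Wang, Y. Wang, B. Li, J.-P. Liu, and Z. Ji, "Near-optimal quantum algorithm and complexity analysis for Riccati problems," arXiv:2609.37207, 2026.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, vol. 38, 2013.

[11] H. Fawzi and M. Safey El Din, "A lower bound on the positive semidefinite rank of convex bodies," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, 2018.

[12] L. Birgé, "On the risk of histograms for estimating decreasing densities," *The Annals of Statistics*, vol. 15, 1987.

[13] V. D. Blondel and N. Portier, "The presence of a zero in an integer linear recurrent sequence is NP-hard to decide," *Linear Algebra and its Applications*, vol. 351–352, 2002.

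[14] L. G. Valiant, "The complexity of enumeration and reliability problems," *SIAM Journal on Computing*, vol. 8, 1979.

[15] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *Journal of Computer and System Sciences*, vol. 62, 2001.

[16] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra and its Applications*, vol. 58, 1984.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
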